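# An Exact Lanczos Comparison Theorem for the GOE Eigenvalue Problem on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be an $n\times n$ matrix from the Gaussian orthogonal ensemble (GOE), and consider any adaptive randomized method that forms $k<n/2$ exact products with $A$. We prove that its $j$th largest Ritz value is stochastically dominated by that of the Lanczos method with $k+j-1$ steps. For the largest Ritz value, Lanczos is therefore exactly optimal at every threshold, with no constant factor and no error term. The shift $j-1$ cannot be reduced in general. For trace maximization on the Stiefel manifold, the theorem bounds the expected performance of all Cayley-based hybrid conjugate gradient methods within this budget, whatever their parameters and line search.

**Keywords:** Stiefel manifold; Linear eigenvalue problem; Lanczos method; Conjugate gradient method; Stochastic domination

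## 1 Introduction

Conjugate gradient methods on the Stiefel manifold combine a Euclidean formula, such as that of Fletcher–Reeves [2] or Dai–Yuan [3], with a retraction and a vector transport. Wen and Yin [4] developed the Cayley update, and Zhu [5] constructed transports for it. Wu [1] combined the two formulas, added a parameter $\omega$ and a nonmonotone line search, and compared several values of $\omega$ on the linear eigenvalue problem. Such comparisons raise a larger question: how well could the best choice of parameters, or the best method of any kind, do on that problem?

The natural candidate is the Lanczos method [6]. It is optimal within one Krylov space, but a general method need not stay there. It may restart, maintain several sequences, merge them, and continue those that look promising.

For deterministic methods, lower bounds go back to Nemirovsky and Yudin [7]. For randomized methods, Simchowitz, El Alaoui and Recht [8] found the worst-case order of complexity in high dimension, using a spiked GOE matrix. Braverman et al. [9] proved a bound linear in the dimension, using a Wishart matrix. Chewi et al. [10] reduced adaptive methods to block Krylov methods with more products. Further bounds for low-rank approximation and linear systems appear in [11, 12, 13]. These results concern orders of growth or asymptotic rates. To our knowledge, none identifies an optimal eigenvalue method for a given dimension and number of products.

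In this paper we do so for the GOE. Let $\theta_j(k)$ be the $j$th largest Ritz value of an arbitrary method after $k$ products, and let $\theta_j^{\rm L}(k)$ be that of Lanczos. We prove that
$$
\mathbb P\big(\theta_j(k)>z\big)\le \mathbb P\big(\theta^{\rm L}_j(k+j-1)>z\big)\qquad (1\le j\le k<n/2,\ z\in\mathbb R).
$$
For $j=1$ the two sides use the same number of products, so the bound is attained.

The proof replaces each product by a diffusion of the eigenvalues of a Schur complement. Every method then becomes a rule for dividing time among these eigenvalues. A commutation relation shows that the order in which time is spent is irrelevant, and that Lanczos wastes none.

Several ingredients come from elsewhere. The conditioning in Lemma 2 is of the kind used in [8, 9]. Gradual disclosure of Gaussian variables is the idea of stochastic localization [14]. Our differential operators are of Muirhead's type [15] and are related to those of Bloemendal and Virág [16]. Their commutation relation is the one Dubédat [17] found for Schramm–Loewner evolutions, here with an added linear drift. We prove the forms of these facts that we need.

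Section 2 describes the methods to be compared. Section 3 presents Lanczos as a conjugate gradient method and proves the comparison theorem. Section 4 applies it to the linear eigenvalue problem, and Section 5 concludes.

## 2 Preliminaries on methods for the eigenvalue problem

### 2.1 The Cayley retraction and vector transport

The problem is
$$
\min_{X\in St(n,p)}F(X)=-\operatorname{tr}(X^TAX),\qquad St(n,p)=\{X\in\mathbb R^{n\times p}:X^TX=I\}. \tag{1}
$$
Its Riemannian gradient is $-2(I-XX^T)AX$. For a tangent vector $D$ at $X$, put
$$
P=I-\tfrac12XX^T,\quad \Omega=PDX^T-X(PD)^T,\quad U(t)=(I-\tfrac t2\Omega)^{-1}(I+\tfrac t2\Omega).
$$
The Cayley retraction is $\mathcal R_X(tD)=U(t)X$, and the transport of $D$ is $U(t)D$. We choose the sign so that the curve has initial velocity $D$. The whole curve lies in the column space of $[X\ D]$.

### 2.2 Adaptive methods and their pivots

**Assumption 1** *The matrix $A$ is $\mathrm{GOE}_n$: it is symmetric, with independent entries $N(0,1)$ above the diagonal and $N(0,2)$ on it. A method chooses queries $q_1,\dots,q_k$ and receives each $Aq_i$ exactly. Each query is a measurable function of the earlier answers and an independent random seed.*

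By conditioning on the seed, we may take the method to be deterministic. By orthogonalizing, and replacing redundant queries by new ones, we may take the queries to be orthonormal. The Ritz values $\theta_1(k)\ge\dots\ge\theta_k(k)$ are the eigenvalues of $(q_a^TAq_b)_{a,b\le k}$.

Fix a threshold $z_0$ and let $S=z_0I-A$. In a basis beginning with the first $\ell$ queries, write
$$
A=\begin{pmatrix}H&C^T\\ C&B\end{pmatrix},\qquad Y=z_0I-C(z_0I-H)^{-1}C^T .
$$
The matrix $Y$ is known to the method, and $Y-B$ is the Schur complement of $z_0I-H$ in $S$. Initially $Y=z_0I$.

For the next query $q$, let $Y_\perp$ be the compression of $Y$ to $q^\perp$. Write $(Y-B)q=\pi q+v$ with $v\perp q$, and call $\pi$ the *pivot*. Let $n_+$ denote the number of positive eigenvalues.

**Lemma 2** *Given the past, $B$ is $\mathrm{GOE}_{n-\ell}$. The variables $\pi\sim N(q^TYq,2)$ and $v\sim N((I-qq^T)Yq,I)$ on $q^\perp$ are conditionally independent, and the next state is*
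$$
Y'=Y_\perp-vv^T/\pi . \tag{2}
$$
*Suppose that $\ell_+$ pivots so far have been positive and $\ell_-$ negative. Then:*

1. *exactly $\ell_-$ Ritz values exceed $z_0$;*
2. *$n_+(S)=\ell_++n_+(Y-B)$;*
3. *$Y$ has at most $\ell_+$ eigenvalues below $z_0$ and at most $\ell_-$ above it.*

**Proof.** Given the past, $q$ is fixed. By orthogonal invariance, the row of $B$ in direction $q$ has the stated Gaussian law, and the remaining block is an independent GOE matrix. This gives the distributional claims by induction. In particular, pivots are nonzero almost surely. Formula (2) is one step of Gaussian elimination. The last three claims follow from Sylvester's law of inertia. ■

## 3 Comparison with the Lanczos method

### 3.1 Lanczos as a conjugate gradient method on the sphere

For a unit tangent vector $d$ at $q\in St(n,1)$, the matrix $U(2)$ maps $q$ to $d$ and $d$ to $-q$. Hence Lanczos can be written in the form used in [1], with a constant step.

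---

**Algorithm 1:** Lanczos method with Cayley steps

**Input:** a fixed unit vector $q_1$, integers $\ell\ge p$, and $\tilde d_0=0$.

For $i=1,\dots,\ell$:

- Compute $Aq_i$ and $g_i=-2(I-q_iq_i^T)Aq_i$.
- If $i<\ell$, normalize $-g_i+\langle g_i,\tilde d_{i-1}\rangle\tilde d_{i-1}$ to obtain $d_i$. Set $q_{i+1}=\mathcal R_{q_i}(2d_i)$, and let $\tilde d_i$ be the transport of $d_i$.

**Output:** the matrix $X^{\rm L}_\ell$ of the $p$ leading Ritz vectors in $\operatorname{span}(q_1,\dots,q_\ell)$.

---

Since $\tilde d_{i-1}=-q_{i-1}$, these are the Lanczos vectors. Each query is parallel to the previous $v$ in (2). Therefore
$$
Y_\perp=z_0I\quad\text{at every Lanczos step.} \tag{3}
$$
The values $\theta_j^{\rm L}(\ell)$ are the eigenvalues of a tridiagonal matrix with independent entries: $N(0,2)$ on the diagonal and $\chi_{n-1},\dots,\chi_{n-\ell+1}$ beside it [18].

### 3.2 A particle system and its commutation property

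Fix an integer $\mu\ge1$. For $r,s\ge0$, let $\mathcal C(r,s)$ be the set of vectors
$$
\xi=(y_1\le\dots\le y_r\le z\le x_s\le\dots\le x_1).
$$
We call $z$ the *level* and give it mass $\mu$. The other coordinates are *active* and have mass 1. We identify $\xi$ with the spectrum of a symmetric matrix of order $r+s+\mu$, using the masses $m_b$ as multiplicities. The symbol $|\xi|$ denotes the maximum norm.

For an active coordinate $a$, define on the interior of $\mathcal C(r,s)$
$$
L_a=2\partial_a^2+\Big(\xi_a+\sum_{b\ne a}\frac{m_b}{\xi_a-\xi_b}\Big)\partial_a+\sum_{b\ne a}\frac{\partial_b}{\xi_b-\xi_a}. \tag{4}
$$
For $s\ge1$, the *top run* is the diffusion generated by $L_x$, where $x=x_1$:
$$
dx=2\,d\beta+\Big(x+\sum_b\frac{m_b}{x-\xi_b}\Big)dt,\qquad d\xi_b=-\frac{dt}{x-\xi_b}. \tag{5}
$$
Here $\beta$ is a Brownian motion, and $b$ ranges over all other coordinates, which we call *passive*. The *bottom run* is the mirror image under $\xi\mapsto-\xi$, driven by $y_1$. Every statement below about top runs has a mirror version.

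**Lemma 3** *The top run has the following properties.*

1. *If $x$ starts above the passive coordinates, it stays above them for all time. Two runs with the same $\beta$ satisfy $|\xi_t-\xi_t'|\le e^t|\xi_0-\xi'_0|$. Thus the run extends by continuity to all of $\mathcal C(r,s)$.*
2. *Almost surely one of two cases occurs. Either the run* escapes*, meaning $\liminf e^{-t}x_t>0$, or all coordinates tend to $-\infty$. On escape, the passive coordinates converge to a point $\xi_\infty\in\mathcal C(r,s-1)$ whose level is strictly below the initial level.*
3. *Let $\xi^\nu\to\xi$ and $t_\nu\to\infty$, allowing $t_\nu=\infty$, and use the same $\beta$. Almost surely the following holds. If the run from $\xi$ escapes, the passive coordinates of the run from $\xi^\nu$ at time $t_\nu$ tend to $\xi_\infty$. Otherwise its level tends to $-\infty$. This remains true if $\xi^\nu$ has an additional lowest coordinate that tends to $-\infty$ and is ignored.*
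4. *If the initial $x$ tends to $+\infty$ and the passive coordinates stay bounded, then almost surely the runs eventually escape and the passive displacements tend to zero.*

**Proof.** The repulsion in (5) is positive, so for $t\ge t'$,
$$
e^{-t}x_t\ge e^{-t'}x_{t'}+2\int_{t'}^te^{-\tau}d\beta_\tau . \tag{6}
$$
This bounds $x$ below on $[0,t]$ by a Gaussian process. A passive coordinate more than one unit below the minimum of that process moves with speed at most one. Hence
$$
\text{passive displacements on }[0,t]\text{ have all moments, locally uniformly in }\xi_0. \tag{7}
$$
By (5), $x$ does not explode either.

Let $d$ be the distance from $x$ to the highest passive coordinate. The drift of $d$ is at least $x+2/d$, so the drift of $\log d$ is at least $x/d$. The integral $\int dt/d$ is a passive displacement and is finite. A continuous local martingale cannot tend to $-\infty$, so $d$ does not reach zero.

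The difference $(u_x,u_b)$ of two solutions satisfies
$$
\dot u_x=u_x-\sum_b m_bc_b(u_x-u_b),\qquad \dot u_b=c_b(u_x-u_b),\qquad c_b\ge0 .
$$
Its maximum norm therefore grows at most like $e^t$. This proves part 1. Inequality (6) passes to boundary starting points, and by Fatou's lemma the level still decreases strictly.

Whenever $x\ge-R$, inequality (6) gives a conditional probability of escape of at least $c(R)>0$. By Lévy's zero–one law, $x\to-\infty$ almost surely when the run does not escape. On escape, the passive speeds are $O(e^{-t})$. This proves part 2.

For part 3, the runs converge uniformly on bounded time intervals by part 1. An additional coordinate tending to $-\infty$ exerts a force that tends to zero on such intervals, so it does not change this. Suppose the limiting run escapes. Applying (6) at a large time $t'$ gives $x^\nu_t\ge ce^t$ for all $t\ge t'$ and all large $\nu$. The remaining displacements are then $O(e^{-t'})$. If the limiting run does not escape, its level is arbitrarily negative at a suitable finite time, and levels never increase.

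Part 4 follows directly from (6). ■

Let $f$ be bounded and continuous on $\mathcal C(r,s-1)$, and constant for $z\le-R$. Define
$$
P_tf(\xi)=\mathbb E f(\text{passive coordinates at time }t),\qquad T^+f=\lim_{t\to\infty}P_tf .
$$
Define $T^-$ in the same way from the bottom run, for functions that are constant for $z\ge R$.

Call $f$ an *$\varepsilon$-subsolution* if it is bounded and Lipschitz and, for every active $a$,
$$
L_af\ge-\varepsilon(1+|\xi|)
$$
in the sense of distributions on the interior. The second-order coefficient in (4) is constant. Hence the mollification $f_\rho$ at scale $\rho$ satisfies
$$
L_af_\rho\ge-\varepsilon(1+|\xi|)-o(1)\qquad(\rho\to0), \tag{8}
$$
uniformly wherever the gaps between coordinates are bounded below. Indeed, commuting mollification with a first-order term costs at most a multiple of $\rho\operatorname{Lip}(f)$ times the local Lipschitz constant of its coefficient.

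The next lemma is the main step.

**Lemma 4** *Let $f$ be an $\varepsilon$-subsolution on $\mathcal C(r,s-1)$ that is constant for $z\le-R$. Then $t^{-1}\int_0^tP_\tau f\,d\tau$ is an $\varepsilon'$-subsolution on $\mathcal C(r,s)$, where*
$$
\varepsilon'=C\big(\varepsilon+\operatorname{Lip}(f)/t\big)
$$
*and $C$ depends only on $r,s,\mu,R$.*

**Proof.** The function is bounded, and it is Lipschitz by Lemma 3. It remains to prove the differential inequalities.

*Step 1: regularization.* Choose a smooth, positive, convex, decreasing function $k$ on $\mathbb R$ that equals $1/d$ for $d\ge1$, is affine for $d\le\frac12$, and satisfies $|k'|\le k^2$. To obtain one, solve $k''=-2\vartheta kk'$ leftward from $1$, with a smooth cutoff $0\le\vartheta\le1$. Then $k^2+k'$ is nonincreasing and vanishes at $1$.

For small $\eta>0$ put $K(d)=k(d/\eta)/\eta$. We have
$$
|K'|\le\min(K^2,C\eta^{-2}),\quad |K''|\le C\eta^{-3},\quad K(d)\ge c\eta^{-2}(\eta+|d|)\ \text{ for } d<\eta .
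$$
In (4) and (5), replace every $1/(x-\xi_b)$ by $K(x-\xi_b)$. Interactions between passive coordinates are unchanged. We keep the same notation until Step 5.

The Lipschitz estimate of Lemma 3 and the bounds (6) and (7) still hold, uniformly in $\eta$. The passive coordinates keep their order, and their gaps at time $\tau$ are at least $e^{-C\tau/\eta^2}$ times the initial gaps.

Extend $f$ to a bounded Lipschitz function on the whole space, and put $u(\tau,\xi)=\mathbb Ef_\rho(\xi_\tau)$. The regularized drift has bounded derivatives of every positive order. Thus $u$ is smooth with bounded spatial derivatives, and
$$
\partial_\tau u=L_xu=\mathbb E\,L_xf_\rho(\xi_\tau),\qquad |\nabla u|\le Ce^\tau\operatorname{Lip}(f). \tag{9}
$$

*Step 2: the commutator.* Fix an active coordinate $y\ne x$, and let $b$ range over the coordinates other than $x$ and $y$. Write
$$
K_y=K(x-y),\quad K_b=K(x-\xi_b),\quad \Delta_b=\xi_b-y,\quad \kappa=-2K_y'\ge0 .
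$$
Direct differentiation gives
$$
L_xL_y-L_yL_x=\kappa(L_y-L_x)+\mathcal E, \tag{10}
$$
where
$$
\mathcal E=-e_0(\partial_x+\partial_y)+\sum_b\big[(e_b+2e_b^*)\partial_b-m_b(e_b+e_b^*)\partial_x-m_be_b^*\partial_y\big]
$$
and
$$
\begin{aligned}
e_0&=K_y+(x-y)K_y',\\
e_b&=K_b'(K_y-\Delta_b^{-1})-(K_b-K_y)\Delta_b^{-2},\\
e_b^*&=K_y'(K_b+\Delta_b^{-1})+(K_b-K_y)\Delta_b^{-2}.
\end{aligned}
$$
All three quantities vanish for the kernel $1/d$.

For a fixed $b$, let $d_1\le d_2$ be the two numbers $x-y$ and $x-\xi_b$, and write $K_i=K(d_i)$. Then
$$
|e_0|\le CK_y1_{\{x-y<\eta\}},\qquad |e_b|+|e_b^*|\le CK_1K_2^2\,1_{\{d_1<\eta\}}. \tag{11}
$$
The first bound is immediate. For the second, if $d_2\le4\eta$, Taylor's formula bounds the left side by $C(\eta^{-2}K_1+\eta^{-3})$, and $K_2\ge c/\eta$. If $d_1<\eta$ and $d_2>4\eta$, then $|\Delta_b|\ge3d_2/4$ and
$$
|K'(d_1)|\,\big|K_2-|\Delta_b|^{-1}\big|\le C\eta^{-2}|d_1|K_2^2\le CK_1K_2^2 .
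$$
The remaining terms are bounded directly.

*Step 3: a Feynman–Kac formula.* By (9) and (10), the function $w=L_yu$ satisfies
$$
\partial_\tau w=L_xw-\kappa(w-L_xu)-\mathcal Eu .
$$
Put $J_\tau=\exp(-\int_0^\tau\kappa)\in(0,1]$. Along the run, the coefficients of $L_y$ have at most linear growth, because the passive gaps are bounded below. Itô's formula and (9) give
$$
L_yu(\tau,\xi)=\mathbb E\big[J_\tau L_yf_\rho(\xi_\tau)+(1-J_\tau)L_xf_\rho(\xi_\tau)\big]
-\mathbb E\int_0^\tau J_{\tau'}(\mathcal Eu)(\tau-\tau',\xi_{\tau'})\,d\tau'. \tag{12}
$$

*Step 4: the last term vanishes as $\eta\to0$.* Up to the first time that $x$ comes within $\eta$ of a passive coordinate, the regularized and true runs agree. The probability that this happens before time $t$ tends to zero. The integral of $K(x-\xi_b)$ is a passive displacement, so (7) gives
$$
\mathbb E\int_0^tK(x-\xi_b)1_{\{x-\xi_b<\eta\}}\,d\tau\to0 \tag{13}
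$$
for each passive coordinate, including $y$. This handles $e_0$.

For the other terms, take $\alpha=6/5$ and $V(d)=\exp(-\alpha\int_1^dK)$. Then $V=K^\alpha$ on $[\eta,\infty)$, and $V\ge K^\alpha$ everywhere because $|K'|\le K^2$. The drift of $d_2$ is at least $x+K_1+2K_2$. Convexity of $K$ gives $\kappa\ge2|K'(d_2)|$. With $x_-=\max(-x,0)$, the drift of $JV(d_2)$ is therefore at most
$$
JV\big[2(\alpha^2-1)K_2^2-\alpha K_1K_2+\alpha x_-K_2\big]
\le JVK_2\big[-\tfrac8{25}K_1+\tfrac65x_-\big].
$$

Let $\sigma$ be the first time that $x<-1/(10\eta)$. If $x_-\le K_2/10$, the last expression is at most $-\frac15JVK_1K_2$. Otherwise, before time $\sigma$, we have $K_2<10x_-\le1/\eta$. Then $V=K_2^\alpha$, and the positive term is at most $Cx_-^{16/5}$. Using (6), we obtain
$$
\mathbb E\int_0^{t\wedge\sigma}JK_1K_2^{11/5}\,d\tau\le C
$$
uniformly in $\eta$. For any $\Lambda>0$, separating the cases $K_2>\Lambda$ and $K_2\le\Lambda$ gives
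$$
\mathbb E\int_0^{t\wedge\sigma}JK_1K_2^21_{\{d_1<\eta\}}d\tau
\le C\Lambda^{-1/5}+\Lambda^2\,\mathbb E\int_0^tK_11_{\{d_1<\eta\}}d\tau .
$$
Let $\eta\to0$, using (13), and then let $\Lambda\to\infty$.

After time $\sigma$, the integrand is bounded by a polynomial in $1/\eta$ and $\sup_{[0,t]}|\beta|$. By (6), $\mathbb P(\sigma\le t)\le Ce^{-c/\eta^2}$, so this part is negligible too.

By (9) and (11), the last term of (12) tends to zero as $\eta\to0$, uniformly in $\rho$ and $\tau\le t$. It is also locally bounded in $\xi$, uniformly in $\eta$.

*Step 5: conclusion.* The function $f_\rho$ does not depend on $x$. By (8), both $L_yf_\rho$ and $L_xf_\rho$, evaluated along the run, are at least
$$
-1_{\{z_\tau>-R-1\}}\Big[\varepsilon\big(1+\max_{b\ne x}|\xi_b|\big)+C\operatorname{Lip}(f)\sum_{b\ne x}K(x-\xi_b)\Big]-o(1)
$$
as $\rho\to0$ with $\eta$ fixed.

While $z_\tau>-R-1$, each passive coordinate has moved by at most $|\xi_0|+R+1$. Coordinates at or above the level remain above $-R-1$, and those below it move less than the level does. This bounds the first term in the bracket by $C\varepsilon(1+|\xi_0|)$. It also bounds the whole time integral of the second by $C\operatorname{Lip}(f)(1+|\xi_0|)$.

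Now average (9) and (12) over $\tau\in[0,t]$. Let $\rho\to0$ and then $\eta\to0$. Near any interior point, the regularized operators equal the true ones for small $\eta$, and $u$ converges boundedly to $P_\tau f$. The required inequalities follow in the sense of distributions. ■

### 3.3 Queries as diffusions and the comparison theorem

For a symmetric matrix $Y$ and a unit vector $q$, consider
$$
dY_t=\tfrac12(qq^TY_t+Y_tqq^T)\,dt+q\,d\gamma^T+d\gamma\,q^T,\qquad Y_0=Y, \tag{14}
$$
where $\gamma$ is a standard vector Brownian motion. The block $Y_\perp$ stays fixed. Write $Y_tq=\pi_tq+v_t$ with $v_t\perp q$. Solving (14) shows that $(e^{-t}\pi_t,e^{-t/2}v_t)$ converges to a pair $(\pi,v)$ with the law in Lemma 2.

If $\pi>0$, the largest eigenvalue of $Y_t$ tends to $+\infty$. If $\pi<0$, the smallest tends to $-\infty$. In both cases the other eigenvalues converge to those of $Y'$ in (2). Thus running (14) forever performs one query.

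**Lemma 5** *Let $r,s\ge1$, and let $Y$ have order $r+s+\mu$. Suppose that $Y_\perp$ has at most $r-1$ eigenvalues below $z$ and at most $s-1$ above it. Then the spectrum of $Y_t$ lies in $\mathcal C(r,s)$ with level $z$, and every $\varepsilon$-subsolution satisfies*
$$
f(Y)\le\mathbb Ef(Y_t)+\varepsilon\,\mathbb E\int_0^t(1+\|Y_\tau\|)\,d\tau . \tag{15}
$$

**Proof.** The first claim is Cauchy interlacing. Both sides of (15) are continuous in $Y$, so it suffices to treat a dense set of matrices. We may therefore assume that $Y_\perp$ has exactly $r-1$ eigenvalues below $z$ and $s-1$ above it, all simple. Its $z$-eigenspace then has dimension $\mu+1\ge2$.

Let $v_t^0$ be the component of $v_t$ in that eigenspace. If $v_t^0\ne0$, then $z$ has multiplicity exactly $\mu$ in $Y_t$. Another eigenvalue can be multiple only if it belongs to $Y_\perp$, the corresponding component of $v_t$ vanishes, and $\pi_t$ takes one particular value determined by $v_t$. These exceptional sets, and the set $\{v_t^0=0\}$, are submanifolds of codimension at least two. The nondegenerate diffusion $(\pi_t,v_t)$, started outside them, does not hit them. So the spectrum stays in the interior of $\mathcal C(r,s)$.

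Let $c_a$ be the inner product of $q$ with the unit eigenvector for the active eigenvalue $\xi_a$. The $z$-eigenspace of $Y_t$ is orthogonal to $q$. Second-order perturbation theory gives
$$
d\xi_a=2c_a\,d\gamma_a+\Big[c_a^2\Big(\xi_a+\sum_{b\ne a}\frac{m_b}{\xi_a-\xi_b}\Big)+\sum_{b\ne a,\ b\text{ active}}\frac{c_b^2}{\xi_a-\xi_b}\Big]dt,
$$
with independent Brownian motions $\gamma_a$.

Moreover, $(Y_t-zI)v_t^0=\|v_t^0\|^2q$ and $v_t^0\perp q$. It follows that $\sum_ac_a^2/(\xi_a-z)=0$. Hence the generator acting on the spectrum, including the constant level, is $\sum_ac_a^2L_a$, where $\sum_ac_a^2=1$. Itô's formula for $f_\rho$, together with (8) and localization, gives (15). ■

For $i\ge0$ define
$$
G_i(Y)=\mathbb P\big(n_+(Y-B)\ge i\big),
$$
where $B$ is a GOE matrix of the same order as $Y$.

**Lemma 6** *For $\xi\in\mathcal C(r,s)$ and $i\le s$, the probability that $i$ successive top runs all escape is $G_i(\xi)$.*

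**Proof.** The function $G_i$ is smooth and orthogonally invariant. Put $M_t=I+(e^{t/2}-1)qq^T$, and take $B$ independent of (14). Comparing means and variances shows that $Y_t-B$ has the same law as $M_t(Y-B)M_t$. By Sylvester's law, $\mathbb EG_i(Y_t)=G_i(Y)$.

Differentiate at $t=0$, with $Y$ of simple spectrum and $q$ an eigenvector. Then let $\mu$ of the other eigenvalues coalesce at $z$. This gives $L_aG_i=0$. Thus $G_i$ is a bounded martingale along the top run, also for boundary starting points by continuity.

For $i\ge1$, this martingale tends to $G_{i-1}(\xi_\infty)$ on escape and to zero otherwise. Induction on $i$ completes the proof. ■

Fix $r_0\ge0$ and smooth functions $\psi,\chi:\mathbb R\to[0,1]$, both constant near $+\infty$ and near $-\infty$. Let $\chi$ be nondecreasing and zero near $-\infty$. If $r_0>0$, also require $\psi$ to be nondecreasing. Regarding $\psi$ as a function of the level on $\mathcal C(r_0,0)$, define
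$$
W_{h,i}=(T^+)^i\big[\chi(z)\,(T^-)^h\psi\big]\qquad\text{on }\mathcal C(r_0+h,i). \tag{16}
$$

**Lemma 7** *Let $h,i\ge1$, and let $Y,q$ satisfy the hypotheses of Lemma 5 with $r=r_0+h$ and $s=i$. Then*
$$
W_{h,i}(Y)\le\mathbb E\big[W_{h,i-1}(Y')1_{\{\pi>0\}}+W_{h-1,i}(Y')1_{\{\pi<0\}}\big]. \tag{17}
$$

**Proof.** Call a function *admissible* if it is a locally uniform limit of $[0,1]$-valued $\varepsilon_\nu$-subsolutions $f_\nu$ with $\varepsilon_\nu\to0$.

The function $\psi$ is admissible. If $r_0=0$ there is no inequality to check, and otherwise $L_a\psi=\psi'(z)/(z-\xi_a)\ge0$.

The operator $T^+$ preserves admissibility when the $f_\nu$ are all equal to one constant on a common region $z\le-R$. To see this, choose $t_\nu\to\infty$ with $\operatorname{Lip}(f_\nu)/t_\nu\to0$ and apply Lemma 4. By Lemma 3(3), the resulting time averages converge locally uniformly to $T^+f$. They equal the same constant on $z\le-R$. The mirror statement holds for $T^-$.

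Multiplication by $\chi$ preserves admissibility on $\mathcal C(r,0)$, because
$$
L_a(\chi f)=\chi L_af+\frac{f\chi'}{z-\xi_a}\ge\chi L_af .
$$
So every $W_{h,i}$ is admissible, and in particular continuous. Lemma 5 now gives
$$
W_{h,i}(Y)\le\mathbb EW_{h,i}(Y_t).
$$

If $x_1\to+\infty$ and the other coordinates converge, then $W_{h,i}$ tends to $W_{h,i-1}$ at the limit point, by Lemma 3(4). If $y_1\to-\infty$ and the others converge, then $W_{h,i}$ tends to $W_{h-1,i}$. For $i=0$ this is the mirror of Lemma 3(4), and for larger $i$ it follows inductively from Lemma 3(3). Letting $t\to\infty$ proves (17). ■

**Theorem 8** *Suppose that Assumption 1 holds and $1\le j\le k<n/2$. Then every method satisfies, for every $z_0\in\mathbb R$,*
$$
\mathbb P\big(\theta_j(k)>z_0\big)\le\mathbb P\big(\theta_j^{\rm L}(k+j-1)>z_0\big).
$$

**Proof.** Start from the spectrum of $z_0I_n$. Perform $k$ top runs and then $j$ bottom runs. Let $E$ be the event that all the top runs escape. On $E$, let $Z$ be the final level, with $Z=+\infty$ if a bottom run fails to escape.

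Passive coordinates that start at the level remain there and act as part of its mass. Therefore $E$ and $Z$ have the same joint law in the following two settings:

- $\mathcal C(k,k)$, with $\mu=n-2k$;
- $\mathcal C(j,k)$, with $\mu=n-k-j$.

Both masses are at least one. Let $\Gamma=\{n_+(S)\ge k\}$. By Lemma 6, $\mathbb P(E)=\mathbb P(\Gamma)$.

*The arbitrary method.* Take $\mu=n-2k$ and $r_0=k-j$. After $\ell_+$ positive and $\ell_-$ negative pivots, put
$$
h=j-\ell_-,\qquad i=k-\ell_+ .
$$
Stop when $h=0$ or when $k$ queries have been made.

Before stopping we have $\ell_++\ell_-\le k-1$. By Lemma 2 and interlacing, $Y_\perp$ has at most $\ell_+\le r_0+h-1$ eigenvalues below $z_0$, and at most $\ell_-\le i-1$ above it. So Lemma 7 applies at every step and gives
$$
W_{j,k}(z_0I)\le\mathbb EW_{h,i}(Y), \tag{18}
$$
where the right side is evaluated at the stopping time.

Let $\chi\to1$, and let $\psi$ tend to the indicator of $[z_0,+\infty]$ through nondecreasing functions. By bounded convergence, the left side of (18) becomes $\mathbb P(E,\ Z\ge z_0)$.

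If $\theta_j(k)>z_0$, then at the stopping time $h=0$ and $i\ge j\ge1$. Only top runs remain, and they strictly lower the level. The limiting value of $W_{h,i}$ is then zero. Otherwise that value is at most $G_i(Y)$, by Lemma 6. By Lemma 2, $G_i(Y)$ is the conditional probability of $\Gamma$. Hence
$$
\mathbb P(E,\ Z\ge z_0)\le\mathbb P\big(\theta_j(k)\le z_0,\ \Gamma\big). \tag{19}
$$

*The Lanczos method.* Take $\mu=n-k-j$ and $r_0=0$. Define $h$ and $i$ as before, and stop when either is zero. This takes at most $k+j-1$ steps, and $h$ reaches zero first exactly when $\theta_j^{\rm L}(k+j-1)>z_0$.

By (3), Lemma 7 again applies at every step, so (18) holds. Since $r_0=0$, the function $\psi$ need not be nondecreasing. Let it tend to the indicator of $(-\infty,z_0)$, and let $\chi\to1$.

If $i=0$ at the stopping time, only bottom runs remain. They cannot lower the level, so the limiting value of $W_{h,i}$ is zero. Otherwise it is at most the conditional probability of $\Gamma$. Hence
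$$
\mathbb P(E,\ Z<z_0)\le\mathbb P\big(\theta_j^{\rm L}(k+j-1)>z_0,\ \Gamma\big). \tag{20}
$$

Adding (19) and (20), and using $\mathbb P(E)=\mathbb P(\Gamma)$, gives
$$
\mathbb P\big(\theta_j(k)>z_0,\ \Gamma\big)\le\mathbb P\big(\theta_j^{\rm L}(k+j-1)>z_0,\ \Gamma\big).
$$
Outside $\Gamma$, Lanczos cannot have $k$ positive pivots. At least $j$ of its first $k+j-1$ pivots are then negative, so $\theta_j^{\rm L}(k+j-1)>z_0$ there. The theorem follows. ■

## 4 The linear eigenvalue problem

We now return to problem (1).

**Corollary 9** *Under Assumption 1, suppose that a method forms $k<n/2$ products and returns $X\in St(n,p)$ with columns in the span of its queries. Then*
$$
\mathbb EF(X)\ge\mathbb EF\big(X^{\rm L}_{k+p-1}\big).
$$
*For $p=1$, moreover, $\mathbb P(F(X)<c)\le\mathbb P(F(X^{\rm L}_k)<c)$ for every $c$.*

**Proof.** By interlacing, $-F(X)\le\sum_{j\le p}\theta_j(k)$, and $\theta_j^{\rm L}(k+j-1)\le\theta_j^{\rm L}(k+p-1)$ for $j\le p$. Apply Theorem 8 to each $j$ and take expectations. For $p=1$, apply it directly. ■

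An output outside the span of the queries is covered by counting its columns as $p$ further queries, provided that $k+p<n/2$.

**Corollary 10** *Let $A$ be $\mathrm{GOE}_n$, and let $X_{\ell+1}=\mathcal R_{X_\ell}(\alpha_\ell D_\ell)$ with $X_0$ independent of $A$. Suppose that the directions and step sizes depend on $A$ only through values and gradients of $F$ along the search curves used so far. If $2(N+1)p<n$, then*
$$
\mathbb EF(X_N)\ge\mathbb EF\big(X^{\rm L}_{(N+2)p-1}\big).
$$

**Proof.** The $\ell$th search curve lies in the column space of $[X_\ell\ D_\ell]$. Thus $AX_\ell$ and $AD_\ell$ determine all values and gradients along it, as well as $AX_{\ell+1}$. The first $N$ iterations can therefore be simulated by querying the columns of $X_0,D_0,\dots,D_{N-1}$. Their span contains the columns of $X_N$. Apply Corollary 9 with $k=(N+1)p$. ■

This covers the hybrid method of [1] for every $\omega$ and every rule for mixing the two formulas. It allows any line search, including an exact one, and does not charge for trial steps.

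Finally, the number of Lanczos steps in Theorem 8 is best possible in the following sense.

**Proposition 11** *Fix $j,\ell\ge1$ with $k=j\ell\ge2$. For all sufficiently large $n$, Theorem 8 fails if $k+j-1$ is replaced by $k+j-2$.*

**Proof.** Let the method query an orthonormal basis of the block Krylov space with block size $j$ and depth $\ell$. Its compressed matrix is block tridiagonal. The diagonal blocks are $\mathrm{GOE}_j$, and the adjacent blocks are triangular factors of Gaussian matrices with $n-O(1)$ rows and $j$ columns.

After division by $\sqrt n$, this matrix converges in probability to the adjacency matrix of $j$ disjoint paths with $\ell$ vertices each. Therefore
$$
\frac{\theta_j(k)}{\sqrt n}\to2\cos\frac{\pi}{\ell+1}.
$$
The Lanczos matrix converges in the same way to the adjacency matrix of a single path, so
$$
\frac{\theta_j^{\rm L}(k+j-2)}{\sqrt n}\to2\cos\frac{j\pi}{j(\ell+1)-1}.
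$$
The second limit is strictly smaller. Take $z_0/\sqrt n$ between the two. ■

## 5 Conclusions

For a GOE matrix and any budget $k<n/2$, no adaptive randomized method has a better chance than Lanczos of raising its largest Ritz value above a given threshold. For the $j$th Ritz value, the same holds after giving Lanczos $j-1$ more steps, and this allowance cannot be reduced in general. On $St(n,p)$, an allowance of $p-1$ steps suffices for the expected objective value of any output in the span of the queries.

The comparison counts individual products in exact arithmetic. It does not measure storage or the benefit of forming products in parallel, which remain reasons to use conjugate gradient methods. We have not proved it for $k\ge n/2$ or for other matrix ensembles.
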